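\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Dm}{\boldsymbol{\Delta}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\ds}{\mathsf{d}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CPIR}{C_{\mathrm{PIR}}}

\begin{document}

\title{Private Matrix-Product Retrieval without Non-Collusion:
The Exact Two-File Download for Symmetric Innovations}
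\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user holds a uniformly random $\A\in\Fq^{m\times m}$, and replicated servers
store files $\B_\ell=\A+\N_\ell$ with independent, identically distributed
innovations. The user wants $\A^\top\B_\theta$ without revealing $\theta$.
Aliasgari and Nejatbakhsh showed that if privacy must survive disclosure of $\A$,
correlation only shortens the files: the download is $H(\N_1)$ divided by the
private information retrieval (PIR) capacity. We study the standard privacy
requirement, in which servers see only the library and their transcript. We allow
interaction and impose no secrecy constraint on $\A$. Correlation can then
replace non-collusion. For two files, one server, and every innovation law that
is invariant under negation, the optimal download is
$3H(\N_1)-H(\N_1-\N_2)+o(m^2)$, and it is attained with perfect privacy. The
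saving is exactly the entropic Ruzsa distance of the innovation from itself, and
the retrieval rate approaches one for sparse or low-rank updates. For two files
and any collusion threshold we determine the download within a factor $5/4$. For
innovations that refresh random rows we find the single-server download for every
library size. Finally, we show that the PIR formula is restored by operand
secrecy when the innovation has many independent blocks. It is also restored by
one round with perfect privacy, when the innovation law has no zero Fourier
coefficient.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Private information retrieval hides the index of a requested file from the
servers that store it. If the user knows nothing about the files and all servers
collude, the whole library must be downloaded~\cite{chor}. Savings come from
non-collusion. With $L$ files and $N$ servers, of which $P_c$ may collude, the
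download per desired bit is~\cite{sj,sjT}
\begin{equation}
  1/\CPIR=1+\rho+\dots+\rho^{L-1},\qquad \rho\triangleq P_c/N .
  \label{eq:cpir}
\end{equation}

Aliasgari and Nejatbakhsh~\cite{an} asked what changes when every file is a
perturbation $\B_\ell=\A+\N_\ell$ of a matrix that the user already holds. For an
invertible operand and memoryless innovations they obtained the download
$H(\N_1)/\CPIR$, which we call the \emph{PIR formula}. It says that correlation
compresses the files and leaves the price of privacy unchanged. Their converse
requires $\theta$ to stay hidden even from servers that are told $\A$, and they
note that standard privacy does not imply this. The servers are not told $\A$,
however. We ask whether their remaining uncertainty about it can buy privacy, and
how much.

\subsection{This Work and Main Results}

Throughout, $\A$ is uniform and protocols may be interactive. Write
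\begin{equation}
  \Hs\triangleq H(\N_1),\qquad \ds\triangleq H(\N_1-\N_2)-H(\N_1).
\end{equation}
The quantity $\ds\in[0,\Hs]$ is the entropic Ruzsa distance of the innovation
from itself. It vanishes only for uniform laws on cosets of subgroups~\cite{tao}.
Call the innovation law \emph{symmetric} if $\N_1$ and $-\N_1$ have the same
distribution, which is automatic in characteristic two. Our main result is that,
for two files, one server, and any symmetric law,
\begin{equation}
  D^*=2\Hs-\ds+o(m^2).
  \label{eq:main}
\end{equation}
No memorylessness is assumed. The PIR formula gives $2\Hs$ here. For sparse or
low-rank innovations $\ds$ is close to $\Hs$, so privacy against a single server
is almost free.

The protocol rests on one observation. The server knows $\N_1-\N_2$ but not how
it splits into two summands, and the summands $\N_1$ and $-\N_2$ are exchangeable
given the library. \emph{The server may therefore learn the wanted innovation
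without learning which file it belongs to.} The user does not know that
innovation, but can compute a short linear hash of it from hashes of the files.
The server decodes the innovation from this hash and returns the rest of it. Only
the short hash incurs a privacy overhead.

\noindent\textit{Scope.} Our results do not contradict~\cite{an}. They use the
weaker, standard privacy definition, and our protocols reveal information about
$\A$. The exact savings are proved for two files and, for every $L$, for
row-refresh innovations.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{The two-file capacity (main result).}
  Theorem~\ref{thm:capacity} proves~\eqref{eq:main} for every symmetric law. For
  general $(N,P_c)$ it shows that the saving over the PIR formula lies between
  $\rho\ds$ and $\min\{\ds,\rho\Hs\}$. For memoryless innovations the same holds
  with a uniform invertible operand (Proposition~\ref{prop:gl}).
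\item \textbf{A converse under standard privacy.}
  Theorem~\ref{thm:converse} holds for all $L$, $N$ and $P_c$, every innovation
  law, and any number of rounds.
\item \textbf{Arbitrary library size.}
  For innovations that refresh random rows, the converse is tight for one server
  and every $L$, and for two files and any number of non-colluding servers
  (Theorem~\ref{thm:rows}).
\item \textbf{What the saving requires.}
  For memoryless innovations, a first-order saving is impossible if the protocol
  leaks only $o(m^2)$ bits about $\A$. For Bernoulli innovations with perfect
  privacy, it is also impossible in one round (Theorem~\ref{thm:restore}).
\end{enumerate}

\subsection{Relationship to Prior Work}

The source model and the PIR formula are from~\cite{an}. ZivariFard and
Chou~\cite{zc} study noisy side information about independent files. When all
files have the same noise they also obtain conditional entropy divided by
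$\CPIR$. They restrict queries to negligible length, which excludes the hashes
uploaded here. Private updating of an outdated file is studied in~\cite{hab}.

For \emph{noiseless} side information, it is known that the servers' ignorance
can be exploited. Kadhe \emph{et al.}~\cite{kadhe} treat a user who knows some
whole files. Wei, Banawan and Ulukus~\cite{wbu} treat a user who knows hidden
portions of every file. Theorem~\ref{thm:converse} has the same recursive shape
as the bound of~\cite{wbu}, with mutual informations in place of cache sizes, and
uses the round-by-round argument of~\cite{sjM}. The schemes of
Section~\ref{sec:rows} adapt the pairwise sums of~\cite{wbu} and of coded
caching~\cite{man}. These methods start from symbols that the user knows exactly.
The protocol behind~\eqref{eq:main} needs none.

Noisy correlation is also known to give oblivious transfer~\cite{ck}. The usual
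constructions emulate erasures~\cite{ac,sudaw}, and the term subtracted in our
converse is analogous to the mutual-information bound of Ahlswede and
Csisz\'ar~\cite{ac}. The closest mechanism we know is in the recent
preprint~\cite{rr}. It lower-bounds the oblivious transfer capacity of the binary
symmetric channel by reverse reconciliation, with an independent copy of the
noise generated by the receiver. Our upload step is of the same kind. Here the
library supplies the second copy of the noise, the cost is download, and the
converse matches. Linear and incremental hashing are standard
tools~\cite{sw,csiszar,br}.

\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:model} gives the model.
Section~\ref{sec:two} contains the converse and the two-file capacity.
Section~\ref{sec:rows} treats row-refresh innovations, and
Section~\ref{sec:restore} gives conditions under which the PIR formula survives.
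Examples and discussion follow. The appendices contain the remaining proofs.

\section{Problem Formulation}
\label{sec:model}

\subsection{Notation}

Logarithms are to base two, $h$ is the binary entropy function, and
$[L]=\{1,\dots,L\}$. A matrix occupies $w\triangleq m^2\log q$ bits. Asymptotics
are in $m$, with $q$, $L\geq2$, $N$ and $P_c$ fixed.

\subsection{Data Model}

The operand $\A$ is uniform on $\Fq^{m\times m}$. The innovations
$\N_1,\dots,\N_L$ are independent of each other and of $\A$. They have a common
known law $P$ on $\Fq^{m\times m}$, which may depend on $m$ arbitrarily. We call
$P$ \emph{memoryless} if the entries are i.i.d.\ with a fixed law. Each of $N$
servers stores the library $\B=(\B_1,\dots,\B_L)$, where $\B_\ell=\A+\N_\ell$.

\subsection{System Model}

The user has a demand $\theta\in[L]$ and private randomness $\Rc$, independent of
each other and of $(\A,\B)$. A protocol has finitely many rounds. In round $t$
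the user sends server $i$ a query $Q_{i,t}$, which is a function of
$(\theta,\A,\Rc)$ and all earlier answers. The answer $Y_{i,t}$ is a function of
$\B$ and $Q_{i,1},\dots,Q_{i,t}$. It is a binary string from a prefix-free set
determined by that server's queries and earlier answers. We write $Y_t$ for the
answers of round $t$ and $Y$ for all answers. A subscript, as in $H_\theta$ or
$I_\theta$, means that the demand is fixed to $\theta$.

\textbf{Correctness:} for each $\theta$, the user outputs $\A^\top\B_\theta$ with
probability at least $1-\varepsilon$. All our protocols recover $\B_\theta$
itself.

\textbf{Download cost:} $D$ is the expected total length of the answers,
maximized over $\theta$. Upload is not counted. By Kraft's inequality,
\begin{equation}
  D\geq H_\theta(Y\mid\A,\Rc).
  \label{eq:kraft}
\end{equation}
The converses use only~\eqref{eq:kraft}, which also holds for the entropy measure
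of download used in~\cite{an}.

\subsection{Privacy and Security Constraints}

Let $1\leq P_c\leq N$. The case $P_c=N$ is equivalent to a single server, and
there~\eqref{eq:cpir} equals $L$. A \emph{coalition} is a set $\Tc$ of $P_c$
servers. Its transcript $V_\Tc$ consists of all its queries and answers.

\begin{definition}[Standard index privacy]
\label{def:priv}
A protocol is $\delta$-private if, for every coalition, the laws of $(\B,V_\Tc)$
under any two demands are within total variation distance $\delta$. Privacy is
\emph{perfect} if $\delta=0$.
\end{definition}

The definition in~\cite{an} requires equality of the laws of $(\A,\B,V_\Tc)$
instead.

\begin{definition}[Operand leakage]
The operand leakage is $\lambda\triangleq\max_\Tc I(\A;V_\Tc\mid\B)$, computed
with $\theta$ uniform.
\end{definition}

The conditioned data security of~\cite{an} is $\lambda=0$. We constrain $\lambda$
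only in Section~\ref{sec:restore}.

A sequence of protocols is \emph{admissible} if $\varepsilon\to0$ and
$\delta\to0$. We write $D^*\geq f(m)-o(m^2)$ if every admissible sequence obeys
this bound, and $D^*\leq f(m)+o(m^2)$ if some admissible sequence does.

\section{The General Converse and the Two-File Capacity}
\label{sec:two}

\subsection{Tools}

Put $\eta\triangleq m+1+L(\varepsilon+\delta)w$. For an admissible sequence,
$\eta=o(m^2)$.

\begin{lemma}[Decoding and continuity]
\label{lem:cont}
\emph{(a)} $H_\theta(\B_\theta\mid\A,\Rc,Y)\leq\eta$.
\emph{(b)} If $Z$ is generated from $(\B,V_\Tc)$ by a channel that does not
depend on the demand, then $|H_\theta(\B\mid Z)-H_{\theta'}(\B\mid Z)|\leq\eta$.
\end{lemma}
\begin{proof}
(a) Fano's inequality bounds the conditional entropy of $\A^\top\B_\theta$ by
$1+\varepsilon w$. Given $\A$ and this product, each column of $\B_\theta$ lies
in a known coset of $\ker\A^\top$. Since $\E|\ker\A^\top|<2$, Jensen's inequality
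shows that at most $m$ further bits remain.

(b) Couple the two laws as $(\B,Z)$ and $(\B',Z')$ so that the pairs differ with
probability at most $\delta$, and let $J$ indicate that they differ. Then
\[
  H(\B\mid Z)\leq1+\delta Lw+\Pr[J=0]\,H(\B'\mid Z',J=0)
  \leq\eta+H(\B'\mid Z').\qedhere
\]
\end{proof}

\begin{lemma}[Averaging over coalitions]
\label{lem:han}
For every demand and every function $Z$ of $(\A,\B)$, the average of
$I_\theta(\B;V_\Tc\mid Z)$ over all coalitions is at least
$\rho\,H_\theta(Y\mid\A,\Rc,Z)$.
\end{lemma}
\begin{proof}
Expand by the chain rule in the order of transmission and drop the terms for
queries. Answers are determined by $\B$ and the queries, so
\[
  I_\theta(\B;V_\Tc\mid Z)
  \geq\sum_tH_\theta(Y_{\Tc,t}\mid Q_{\Tc,\leq t},Y_{\Tc,<t},Z)
  \geq\sum_tH_\theta(Y_{\Tc,t}\mid\A,\Rc,Y_{<t},Z).
\]
The second step holds because $Q_{\Tc,\leq t}$ is a function of
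$(\A,\Rc,Y_{<t})$. By Han's inequality~\cite{han}, the joint entropy of a
uniformly chosen $P_c$ out of $N$ variables is on average at least $\rho$ times
the joint entropy of all $N$. Apply this in each round and sum over $t$.
\end{proof}

We also use the two-message case of the scheme of Sun and Jafar~\cite{sjT}, run
over an extension field if necessary. For some constant $c=c(N,P_c,q)$ it
retrieves one of two strings in $\Fq^c$ in one round, downloading $(1+\rho)c$
symbols. It makes no error for any values of the strings. Its queries depend only
on the demand and fresh randomness, and the queries to any coalition have the
same law for both demands. When $P_c=N$ we simply download both strings. In
either case we call this the \emph{base scheme}.

\subsection{Converse}

\begin{theorem}[Converse under standard privacy]
\label{thm:converse}
For all $L,N,P_c$, every law $P$, and every function $\Gamma$ of the library, a
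$\delta$-private protocol with error at most $\varepsilon$ satisfies
$D\geq\Hs-\eta$ and
\begin{equation}
  D\geq\frac{\Hs-H(\Gamma\mid\A)}{\CPIR}
  -\sum_{j=1}^{L-1}\rho^{j-1}I(\A;\B\mid\Gamma,\B_1,\dots,\B_j)-2L\eta .
  \label{eq:converse}
\end{equation}
\end{theorem}

The privacy condition does not involve $\A$. The proof therefore removes $\A$
from the conditioning before each change of demand, and pays a mutual information
for doing so. The auxiliary variable $\Gamma$ avoids paying for the part of $\A$
that the servers already know.

\begin{proof}
Let $S_j=(\Gamma,\B_1,\dots,\B_j)$, and define
\[
  F_j=H_{j+1}(Y\mid\A,\Rc,S_j)\quad(0\leq j<L),\qquad
  O_j=H_j(Y\mid\A,\Rc,S_j)\quad(1\leq j\leq L).
\]
By~\eqref{eq:kraft}, $D\geq F_0$.

\emph{Step 1 (Removing one file).} The files are independent given $\A$, so
$H(\B_j\mid\A,S_{j-1})\geq\Hs-H(\Gamma\mid\A)$. By Lemma~\ref{lem:cont}(a),
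\begin{equation}
  F_{j-1}=I_j(\B_j;Y\mid\A,\Rc,S_{j-1})+O_j
  \geq\Hs-H(\Gamma\mid\A)-\eta+O_j .
  \label{eq:peel}
\end{equation}
With $j=1$ and $\Gamma$ constant, this gives $D\geq\Hs-\eta$.

\emph{Step 2 (Changing the demand).} Let $j<L$. For a fixed demand, $Y$ is a
function of $(\A,\Rc,\B)$, and $V_\Tc$ is a function of $(\A,\Rc,Y)$. Since $\Rc$
is independent of $(\A,\B)$,
\begin{equation}
  O_j=I_j(\B;Y,\Rc\mid\A,S_j)\geq I_j(\B;V_\Tc\mid\A,S_j).
  \label{eq:view}
\end{equation}
By the chain rule, and then Lemma~\ref{lem:cont}(b) with $Z=(V_\Tc,S_j)$,
\begin{align*}
  I_j(\B;V_\Tc\mid\A,S_j)
  &\geq I_j(\B;V_\Tc\mid S_j)-I(\A;\B\mid S_j)\\
  &\geq I_{j+1}(\B;V_\Tc\mid S_j)-\eta-I(\A;\B\mid S_j).
\end{align*}
Averaging over $\Tc$ with Lemma~\ref{lem:han} gives
\begin{equation}
  O_j\geq\rho F_j-I(\A;\B\mid S_j)-\eta .
  \label{eq:swap}
\end{equation}

\emph{Step 3 (Iteration).} Apply~\eqref{eq:peel} and~\eqref{eq:swap} for
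$j=1,\dots,L-1$. Then apply~\eqref{eq:peel} for $j=L$ and use $O_L\geq0$. This
yields~\eqref{eq:converse}.
\end{proof}

\subsection{Achievability}

Let $L=2$, and define
\[
  \Dm=\B_1-\B_2=\N_1-\N_2,\qquad
  \Um=\begin{cases}\N_1=\B_1-\A,&\theta=1,\\ -\N_2=\A-\B_2,&\theta=2.\end{cases}
\]

\begin{lemma}[Reflection]
\label{lem:reflect}
If $P$ is symmetric, the law of $(\B_1,\B_2,\Um)$ is the same for both demands.
Moreover, $\Um$ has law $P$ and $H(\Um\mid\Dm)=\Hs-\ds$.
\end{lemma}
\begin{proof}
Fix $(b_1,b_2,u)$ and let $x=b_1-b_2$. Under either demand, this triple
corresponds to exactly one value of $(\A,\N_1,\N_2)$. Under $\theta=1$ we have
$(\N_1,\N_2)=(u,u-x)$, so its probability is $q^{-m^2}P(u)P(u-x)$. Under
$\theta=2$ we have $(\N_1,\N_2)=(x-u,-u)$, so its probability is
$q^{-m^2}P(x-u)P(-u)$. These are equal by symmetry. Finally,
$H(\N_1\mid\Dm)=2\Hs-H(\Dm)=\Hs-\ds$.
\end{proof}

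\begin{theorem}[Achievability for two files]
\label{thm:ach}
Let $L=2$ and let $P$ be symmetric. For all $N$ and $P_c$ there is a perfectly
private protocol with error at most $(m+2)q^{-m}$ and
\begin{equation}
  D\leq\Hs+\rho(\Hs-\ds)+O(m).
  \label{eq:ach}
\end{equation}
If $P$ is also memoryless, two rounds with fixed-length answers achieve perfect
privacy, vanishing error, and~\eqref{eq:ach} with remainder $O(m^{3/2})$.
\end{theorem}
\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:ach}. Let $G$ be a random linear hash of
about $\Hs-\ds$ bits. The user retrieves $G\B_\theta$ with the base scheme,
computes $G\Um$, and sends it to server~1. By Lemma~\ref{lem:reflect} this says
nothing about $\theta$. The server decodes $\Um$ using $\Dm$. It then sends the
$\ds$ bits of $\Um$ that the hash leaves undetermined for the user. The total is
$(1+\rho)(\Hs-\ds)+\ds$.
\end{proof}

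\subsection{Capacity}

\begin{theorem}[Two-file capacity]
\label{thm:capacity}
Let $L=2$ and let $P$ be symmetric. For a single server, or whenever $P_c=N$,
\[
  D^*=2\Hs-\ds+o(m^2)=3H(\N_1)-H(\N_1-\N_2)+o(m^2).
\]
For general $N$ and $P_c$,
\begin{equation}
  \Hs+\max\{0,\rho\Hs-\ds\}-o(m^2)\;\leq\;D^*\;\leq\;\Hs+\rho(\Hs-\ds)+o(m^2).
  \label{eq:general}
\end{equation}
The main terms in~\eqref{eq:general} are within a factor $5/4$ of each other. The
PIR formula is correct to first order if and only if $\ds=o(m^2)$.
\end{theorem}
\begin{proof}
We have
\begin{equation}
  I(\A;\B\mid\B_1)=H(\B_2\mid\B_1)-\Hs\leq H(\Dm)-\Hs=\ds .
  \label{eq:id}
\end{equation}
Theorem~\ref{thm:converse} with $\Gamma$ constant therefore gives the lower bound
in~\eqref{eq:general}, and Theorem~\ref{thm:ach} gives the upper bound. The main
terms differ by
\[
  \min\{(1-\rho)\ds,\ \rho(\Hs-\ds)\}\leq\rho(1-\rho)\Hs\leq\Hs/4,
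\]
and they coincide when $\rho=1$. Up to $o(m^2)$, the saving over $(1+\rho)\Hs$
lies between $\rho\ds$ and $\ds$, which proves the last claim.
\end{proof}

The full-rank case of~\cite{an} takes $\A$ invertible. The next statement, proved
in Appendix~\ref{app:gl}, shows that the saving does not come from singular
operands.

\begin{proposition}[Invertible operands]
\label{prop:gl}
If $P$ is symmetric and memoryless, Theorem~\ref{thm:capacity} also holds for
$\A$ uniform on $\mathrm{GL}_m(\Fq)$, with $\delta\to0$ in the achievability.
\end{proposition}

\section{Arbitrary Library Size: Row-Refresh Innovations}
\label{sec:rows}

Fix $0<p<1$. In the \emph{row-refresh model}, each row of each innovation is
independently \emph{refreshed} with probability $p$ and \emph{kept} otherwise. A
refreshed row of $\N_\ell$ is uniform on $\Fq^m$, and a kept row is zero. No party
is told these masks. Here $\Hs=pw+O(m)$.

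\begin{theorem}[Row-refresh capacity]
\label{thm:rows}
In the row-refresh model, over any finite field:
\begin{enumerate}[(a)]
\item for $P_c=N$ and every $L$,
  $D^*=\bigl[Lp-\binom L2(1-p)p^{L-1}\bigr]w+o(m^2)$;
\item for $L=2$, $P_c=1$ and every $N\geq2$,
  $D^*=p\max\{1,\,p+1/N\}\,w+o(m^2)$.
\end{enumerate}
\end{theorem}

In case (b), privacy costs nothing at first order when $p\leq1-1/N$.

\begin{proof}
Put $\sigma=(1-p)p^{L-1}$. Call a row \emph{open} if it is kept in at most one
file, and \emph{closed} otherwise. For an open row $i$, let $\kappa(i)\in[L]$ be
the file in which it is kept, with $\kappa(i)=\bot$ if there is none. A given row
is open with $\kappa(i)=\ell$ with probability $\sigma$, and open with
$\kappa(i)=\bot$ with probability $p^L$.

\emph{Step 1 (Converse).} Let row $i$ of $\Gamma$ be the common row of the first
pair of files that agree in row $i$, and zero if no pair agrees. Except with
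probability at most $mL^2q^{-m}$, two files agree in a row only when both keep
it. In that case $\Gamma$ equals $\A$ on closed rows and zero on open rows. The
masks have entropy at most $Lm$, so $H(\Gamma\mid\A)=O(m)$.

Outside the same exceptional event, the masks, $\Gamma$ and $\B_1,\dots,\B_j$
determine every row of $\A$ except the open rows with $\kappa(i)\notin[j]$. Given
the masks and the whole library, the rows with $\kappa(i)=\bot$ remain uniform.
Hence
\[
  H(\A\mid\Gamma,\B_1,\dots,\B_j)\leq\bigl(p^L+(L-j)\sigma\bigr)w+O(m),
  \qquad H(\A\mid\B)\geq p^Lw .
\]
The $j$th mutual information in~\eqref{eq:converse} is thus at most
$(L-j)\sigma w+O(m)$. Theorem~\ref{thm:converse} gives both lower bounds.

\emph{Step 2 (Learning the masks).} The user downloads the first
$\lceil2\log_qm\rceil$ entries of every row of every file and compares them with
$\A$. This costs $O(m\log m)$ bits and identifies all masks except with
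probability at most $L/m$. We may therefore analyze the rest of the protocol with
the true masks, at a cost of $O(1/m)$ in $\varepsilon$ and $\delta$.

Let $\Xi$ consist of the set of open rows and the masks of the closed rows. In an
open row the $L$ files are independent and uniform, whatever the value of
$\kappa(i)$. So given $(\Xi,\B)$ the labels $\kappa(i)$ are i.i.d., and each is
uniform on $[L]$ when it is not $\bot$.

\emph{Step 3 (Scheme for (a)).} Read file indices modulo $L$. The user sends
$\Xi$ and, for each open row, the value $\kappa(i)-\theta$ or the symbol $\bot$.
By Step~2, the law of this query given $\B$ does not depend on $\theta$.

Let $\mathcal O_v$ be the set of open rows with $\kappa(i)-\theta=v$, and write
$\B_\ell[\mathcal S]$ for the rows of $\B_\ell$ indexed by $\mathcal S$. For
closed rows and rows labeled $\bot$, the server sends that row of every file in
which it is refreshed. For each pair $\ell<\ell'$ it also sends
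\[
  \B_\ell[\mathcal O_{\ell-\ell'}]+\B_{\ell'}[\mathcal O_{\ell'-\ell}],
\]
padding the shorter term with zeros. The user knows
$\B_\ell[\mathcal O_{\ell-\theta}]=\A[\mathcal O_{\ell-\theta}]$ for every
$\ell$. It therefore has $\B_\theta[\mathcal O_0]$ already, and it obtains
$\B_\theta[\mathcal O_{\theta-\ell}]$ from the sum for the pair
$\{\theta,\ell\}$. This recovers $\B_\theta$.

The expected number of uncoded rows sent is $Lpm-L(L-1)\sigma m$. Each
$|\mathcal O_v|$ is binomial with mean $\sigma m$, so the sums contribute
$\binom L2\sigma m+O(\sqrt m)$ rows in expectation. This proves (a).

\emph{Step 4 (Scheme for (b)).} Let $\bar\theta$ be the other index. Let
$\mathcal K$ and $\mathcal Z$ be the sets of open rows labeled $\bar\theta$ and
$\bot$, respectively. The user needs $\B_\theta$ only on
$\mathcal K\cup\mathcal Z$, and it knows $\B_{\bar\theta}$ on $\mathcal K$. It
aborts in the exponentially unlikely event $|\mathcal Z|<N$. Put
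\[
  x=\min\bigl\{|\mathcal K|,\lfloor(|\mathcal K|+|\mathcal Z|)/N\rfloor\bigr\},
  \qquad y=|\mathcal K|+|\mathcal Z|-Nx\leq|\mathcal Z| .
\]
The user makes three uniformly random choices: a set
$\mathcal X\subseteq\mathcal K$ of size $x$, a set $\mathcal Y\subseteq\mathcal Z$
of size $y$, and a partition of $(\mathcal K\cup\mathcal Z)\setminus\mathcal Y$
into sets $\mathcal W_1,\dots,\mathcal W_N$ of size $x$. Server $i$ receives
$(\mathcal S_1,\mathcal S_2,\mathcal Y)$, where $\mathcal S_\theta=\mathcal W_i$
and $\mathcal S_{\bar\theta}=\mathcal X$. It returns
$\B_1[\mathcal S_1]+\B_2[\mathcal S_2]$, from which the user obtains
$\B_\theta[\mathcal W_i]$. The rows in $\mathcal Y$ are retrieved with the base
scheme.

Given $(\Xi,\B)$, the law of $(\mathcal W_i,\mathcal X,\mathcal Y)$ does not
depend on $\theta$ and is invariant under permutations of the open rows. The
first two sets have equal size and avoid the third, so some permutation exchanges
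them and fixes the third. The law is therefore unchanged when the first two sets
are exchanged, which proves privacy. The number of rows downloaded is
$|\mathcal K|+|\mathcal Z|+y/N+O(1)$. Since $\sigma+p^2=p$, its expectation is
$(p+\max\{0,p/N-\sigma\})m+O(\sqrt m)$. This proves (b).
\end{proof}

\section{When the PIR Formula Survives}
\label{sec:restore}

The protocol of Theorem~\ref{thm:ach} is interactive. It also leaves server~1
with only two candidates for the operand, $\B_1-\Um$ and $\B_2+\Um$. The next
theorem gives conditions under which leakage and interaction cannot be avoided.

\begin{theorem}[Operand secrecy, or one round]
\label{thm:restore}
For all $L,N,P_c$, an admissible sequence of protocols satisfies
$D\geq\Hs/\CPIR-o(m^2)$ in each of the following cases.
\begin{enumerate}[(a)]
\item The entries of the innovation form $s$ independent blocks of equal size,
  $s\to\infty$, and $\lambda=o(s)$.
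\item There is one round, privacy is perfect, and the Fourier transform of $P$ on
  the additive group $\Fq^{m\times m}$ has no zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the notation in the proof of Theorem~\ref{thm:converse}, with $\Gamma$
constant. It suffices to show that
\begin{equation}
  H_j(\B\mid V_\Tc,\A,S_j)\leq H_{j+1}(\B\mid V_\Tc,\A,S_j)+o(m^2).
  \label{eq:goal}
\end{equation}
Indeed, \eqref{eq:view}, \eqref{eq:goal} and Lemma~\ref{lem:han} with
$Z=(\A,S_j)$ give $O_j\geq\rho F_j-o(m^2)$. Iterating this with~\eqref{eq:peel}
gives the claim.

(a) With $\theta$ uniform, $I(\A;V_\Tc\mid\B,\theta)\leq\lambda+\log L$. So
$I_\theta(\A;V_\Tc\mid\B)\leq L(\lambda+\log L)=o(s)$ for every demand. The
posterior of $\A$ given $\B$ is proportional to $\prod_\ell P(\B_\ell-a)$, and is
therefore a product over the blocks.

Marton's inequality~\cite{marton} states that any law $\nu$ can be coupled with a
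product law $\mu$ on $s$ coordinates so that the expected fraction of differing
coordinates is at most $\sqrt{D_{\mathrm{KL}}(\nu\|\mu)/s}$. Apply it for each
value of $(\B,V_\Tc)$, with $\nu$ the law of $\A$ given $(\B,V_\Tc)$ and $\mu$ its
law given $\B$. We obtain a matrix $\A^*$ whose law given $(\B,V_\Tc)$ is $\mu$.
By Jensen's inequality, $\A^*$ differs from $\A$ in an expected fraction
$\xi=o(1)$ of the blocks. Describing these blocks and their contents gives
\[
  \max\{H_\theta(\A\mid\A^*),H_\theta(\A^*\mid\A)\}\leq s\,h(\xi)+\xi w=o(m^2).
\]
So replacing $\A$ by $\A^*$ changes each side of~\eqref{eq:goal} by $o(m^2)$.
(Such continuity arguments are developed in~\cite{pw}.) The triple
$(V_\Tc,\A^*,S_j)$ is generated from $(\B,V_\Tc)$ by a channel that does not
depend on the demand. Lemma~\ref{lem:cont}(b) now gives~\eqref{eq:goal}.

(b) In one round, the queries $Q_\Tc$ are independent of $\B$ given $\A$. Thus
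\[
  \Pr\nolimits_\theta[Q_\Tc=x,\ \B_1=b]
  =q^{-m^2}\sum_aP(b-a)\Pr\nolimits_\theta[Q_\Tc=x\mid\A=a].
\]
The left side does not depend on $\theta$, and convolution with $P$ is injective.
Hence $\Pr_\theta[Q_\Tc=x\mid\A=a]$ does not depend on $\theta$. Neither does the
law of $(\A,\B,V_\Tc)$, and~\eqref{eq:goal} follows.
\end{proof}

For memoryless innovations the bound is met by the scheme of~\cite{an}, which
retrieves a linear sketch of the file. That scheme has one round and
$\delta=\lambda=0$, and it does not use invertibility. So when operand secrecy is
imposed, the formula of~\cite{an} remains valid under standard privacy and with
interaction.

\section{Correlation Models}
\label{sec:examples}

All examples have $L=2$.

\begin{example}[Bernoulli innovations]
Let $q=2$ and let the entries be i.i.d.\ $\mathrm{Bern}(p)$ with $0<p<1/2$. For
one server,
\[
  D^*/m^2\to3h(p)-h\bigl(2p(1-p)\bigr).
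\]
For small $p$ this is $h(p)+2p+O(p^2\log(1/p))$, so the rate $\Hs/D^*$ tends to
one as $p\to0$. Table~\ref{tab:bern} gives numerical values. In its first two
rows, one server does better than the PIR formula allows for two.

The Fourier coefficients of $P$ are powers of $1-2p$. Under perfect privacy,
Theorems~\ref{thm:ach} and~\ref{thm:restore}(b) therefore show that two rounds
are strictly better than one, for every $N$ and $P_c$. Without side information,
additional rounds do not increase the PIR capacity~\cite{sjM}.
\end{example}

\begin{table}[ht]
\caption{Download in bits per entry for two files and Bernoulli innovations.}
\label{tab:bern}
\centering
\begin{tabular}{cccccc}
\toprule
 & & \multicolumn{2}{c}{one server} & \multicolumn{2}{c}{$N=2$, $P_c=1$}\\
$p$ & no privacy & PIR formula & optimum & PIR formula & Theorem~\ref{thm:ach}\\
\midrule
$0.01$ & $0.081$ & $0.162$ & $0.102$ & $0.121$ & $0.091$\\
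$0.05$ & $0.286$ & $0.573$ & $0.406$ & $0.430$ & $0.346$\\
$0.15$ & $0.610$ & $1.220$ & $1.010$ & $0.915$ & $0.810$\\
$0.30$ & $0.881$ & $1.763$ & $1.662$ & $1.322$ & $1.272$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[Low-rank updates]
Let $P$ be uniform on the matrices of rank $r=\lfloor\beta m\rfloor$, where
$0<\beta\leq1/2$. There are $\Theta(q^{j(2m-j)})$ matrices of rank $j$, so
$\Hs=(2\beta-\beta^2)w+O(m)$. The column spaces of $\N_1$ and $\N_2$ meet in a
space of expected size at most two, and so do their row spaces. Hence $\Dm$ has
expected rank $2r-O(1)$. By invariance it is uniform given its rank, so
$H(\Dm)=4\beta(1-\beta)w+O(m)$. For one server,
\[
  D^*=(2\beta+\beta^2)w+o(m^2),\qquad \frac{\Hs}{D^*}\to\frac{2-\beta}{2+\beta}.
\]
\end{example}

\begin{example}[Independent blocks are needed in Theorem~\ref{thm:restore}(a)]
Let $q=2$ and let $m$ be even. Identify matrices with pairs of elements of the
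field of size $2^{m^2/2}$, and let $P$ be uniform on the pairs $(x,x^3)$. For
$x\neq y$, the values $x+y$ and $x^3+y^3$ determine $xy$, and hence $\{x,y\}$.
So $\Hs-\ds\leq1+o(1)$, and one server achieves $D=\Hs+O(m)$. When $\Dm\neq0$ and
$\theta$ is uniform, $\Um$ is uniform on the pair determined by $\Dm$, even given
$\A$. Hence $\lambda\leq I(\A;\Um\mid\B)\leq w\,2^{-m^2/2}$. This protocol has
rate tending to one, perfect index privacy, and vanishing operand leakage.
\end{example}

\section{Discussion}

\subsection{On the Relationship to PIR}

The saving comes from what the servers do not know about $\A$. Since each mutual
information in~\eqref{eq:converse} is at most $H(\A\mid\Gamma)$,
\[
  D^*\geq\frac{\Hs-H(\Gamma\mid\A)-H(\A\mid\Gamma)}{\CPIR}-o(m^2)
\]
for every estimate $\Gamma$ of the operand from the library. Suppose that $P$ is
memoryless and that its entry law has a unique most likely value. An entrywise
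plurality vote then shows that the saving per entry decays exponentially in $L$.
For such laws the saving matters mainly for small libraries.

\subsection{Extensions and Open Problems}

We have not determined the download for Bernoulli innovations with $L\geq3$, for
asymmetric laws, or for general operand distributions. For $P_c<N$, the lower
bound in~\eqref{eq:general} is attained in Theorem~\ref{thm:rows}(b), but we do
not know the exact value for other laws. The tradeoff between download and
operand leakage is also open. The protocol of Theorem~\ref{thm:ach} uses
exhaustive search, and we make no claim of computational efficiency.

\section{Conclusion}

Under standard index privacy, library-wide correlation can reduce the price of
privacy as well as the size of the files. For a uniform operand, two files, one
server and symmetric innovations, the saving is exactly the entropic Ruzsa
distance $\ds$, to first order. For memoryless innovations, requiring operand
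secrecy removes the saving and restores the PIR formula.

\appendices

\section{Proof of Theorem~\ref{thm:ach}: Two-File Achievability}
\label{app:ach}

Write $P(u\mid\Dm)$ for the conditional law of $\Um$, which by
Lemma~\ref{lem:reflect} is the same for both demands. Order the matrices in two
ways, breaking ties by a fixed rule. The \emph{posterior order} is by decreasing
$P(u\mid\Dm)$, and the servers know it. The \emph{prior order} is by decreasing
$P(u)$, and everyone knows it. Let $K$ and $K'$ be the positions of $\Um$ in
these two orders. Then
\begin{equation}
  K\leq1/P(\Um\mid\Dm),\qquad K'\leq1/P(\Um).
  \label{eq:ranks}
\end{equation}

\textbf{Step 1 (Protocol).} Let $b$ be the least multiple of $c$ with $b\geq m$.
For stages $t=1,2,\dots$, do the following.
\begin{enumerate}[(i)]
\item The user draws a uniformly random linear map
  $G_t\colon\Fq^{m\times m}\to\Fq^b$ and sends it to all servers. It retrieves
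  $G_t\B_\theta$ from the pair $(G_t\B_1,G_t\B_2)$ with the base scheme.
\item The user computes $G_t\Um=\pm(G_t\B_\theta-G_t\A)$ and sends it to
  server~1.
\item Server~1 examines the first $q^{(t-1)b}$ matrices in the posterior order,
  or all matrices if there are fewer. If none agrees with
  $G_1\Um,\dots,G_t\Um$, it sends the bit $0$ and the next stage begins.
\item Otherwise, let $\widehat\Um$ be the first one that agrees. Among all
  matrices with these hash values, let $M$ be the position of $\widehat\Um$ in
  the prior order. The server sends the bit $1$ followed by $M$, using
  $\log M+O(\log m)$ bits, and the protocol ends.
\end{enumerate}
The user knows the hash values, so it recovers $\widehat\Um$ from $M$. It
estimates $\B_\theta$ by $\A+\widehat\Um$ if $\theta=1$ and by $\A-\widehat\Um$
if $\theta=2$, and multiplies by $\A^\top$.

\textbf{Step 2 (Privacy).} Draw the maps $G_t$ and the base-scheme queries for
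all possible stages in advance. The transcript of a coalition is a function of
$(\B,\Um)$, the maps, and the base-scheme queries addressed to the coalition.
This function does not depend on $\theta$. Its three arguments are independent
under each demand, and each has the same law under both demands. For $(\B,\Um)$
this is Lemma~\ref{lem:reflect}. Hence privacy is perfect.

\textbf{Step 3 (Error).} Let $\tau$ be the least $t\geq1$ with
$q^{(t-1)b}\geq K$. It is a function of $(\Um,\Dm)$, and
\begin{equation}
  \tau\leq m+2,\qquad q^{\tau b}\leq q^{2b}K.
  \label{eq:tau}
\end{equation}
The protocol always ends by stage $\tau$. A fixed matrix other than $\Um$ agrees
with the first $t$ hashes with probability $q^{-tb}$. So the list examined at
stage $t$ contains a false match with probability at most $q^{-b}$. Except with
probability $(m+2)q^{-m}$, the protocol ends at stage $\tau$ with
$\widehat\Um=\Um$.

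\textbf{Step 4 (Download).} Let $M^*$ be the position of $\Um$, in the prior
order, among the matrices that agree with its first $\tau$ hashes. We have
$M=M^*$ outside the error event of Step~3, and $\log M\leq w$ always. Therefore
\[
  D\leq(1+\rho)\,\E[\tau b\log q]+\E\log M^*+O(m).
\]
The maps are independent of $(\Um,\Dm)$, so
$\E[M^*\mid\Um,\Dm]\leq1+K'q^{-\tau b}$. Jensen's inequality and~\eqref{eq:tau}
give
\[
  D\leq\rho\,\E\log q^{\tau b}+\E\log\bigl(q^{\tau b}+K'\bigr)+O(m)
  \leq\rho\,\E\log K+\E\log(K+K')+O(m).
\]
By~\eqref{eq:ranks}, $\E\log K\leq H(\Um\mid\Dm)=\Hs-\ds$. Also,
\[
  \E\log(K+K')\leq\Hs+\E\log\Bigl(1+\frac{P(\Um)}{P(\Um\mid\Dm)}\Bigr)\leq\Hs+1,
\]
by Jensen's inequality and $\E[P(\Um)/P(\Um\mid\Dm)]\leq1$. This
proves~\eqref{eq:ach}.

\textbf{Step 5 (Two rounds).} Let $P$ be memoryless, and put $g=m^{3/2}$.
By~\eqref{eq:ranks} and Chebyshev's inequality, with probability $1-o(1)$ we have
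both $K\leq2^{\Hs-\ds+g}$ and $K'\leq2^{\Hs+g}$. Use a single stage with $r$ hash
symbols, where $r$ is the least multiple of $c$ with $r\log q\geq\Hs-\ds+2g$.
Server~1 examines the first $\lfloor2^{\Hs-\ds+g}\rfloor$ matrices in the
posterior order, and sends $M-1$ in exactly $\lceil\ds\rceil$ bits. It sends zeros
if there is no match or if $M-1$ does not fit.

A false match has probability at most $2^{-g}$. When $K'\leq2^{\Hs+g}$, the
conditional expectation of $M^*-1$ is at most $2^{\ds-g}$. By Markov's
inequality, $M^*-1$ then fits except with probability $2^{-g}$. So the error
vanishes. Privacy is as in Step~2. The download is
$(1+\rho)r\log q+\lceil\ds\rceil=\Hs+\rho(\Hs-\ds)+O(m^{3/2})$. \qed

\section{Proof of Proposition~\ref{prop:gl}: Invertible Operands}
\label{app:gl}

\textbf{Converse.} The proof of Theorem~\ref{thm:converse} uses the law of $\A$
only to bound the kernel in Lemma~\ref{lem:cont}(a), and the kernel is now
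trivial. Inequality~\eqref{eq:id} holds for every law of $\A$.

\textbf{Achievability.} We may assume that the entry law is not a point mass. Let
$t=\lceil\log m\rceil$, and let $\A'$ and $\Um'$ consist of the first $m-t$ rows
of $\A$ and $\Um$. Run the two-round protocol on these rows, and download the
last $t$ rows of both files.

Start with $\A$ uniform on all matrices. Let $\mathcal E$ be the event that $\A$
is invertible, so that $\Pr[\mathcal E]>1/4$. Conditioning on $\mathcal E$ leaves
the fixed download unchanged and multiplies the error by at most four. A
coalition's transcript is generated from $(\B,\Um')$ by a channel that does not
depend on $\theta$. Before conditioning, the law of $(\B,\Um')$ does not depend
on $\theta$ either. For a fixed demand, $(\B,\Um')$ and $(\B,\A')$ determine each
other. Conditioning therefore multiplies this law by
$\Pr[\mathcal E\mid\B,\A']/\Pr[\mathcal E]$. It remains to show that
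$\Pr[\mathcal E\mid\B,\A']$ is within $o(1)$ of a constant in $L^1$.

Except with probability $q^{-t}$, the matrix $\A'$ has full row rank. Its row
space $W$ is then a uniform subspace of codimension $t$, independent of the last
$t$ rows of $(\A,\B)$. Given $(\B,\A')$, the last $t$ rows of $\A$ are
independent. Two independent posterior samples of one such row are equal with
probability $\gamma^m$, where $\gamma$ is the same probability for one entry. We
have $\gamma<1$, because the posterior of an entry is not a point mass when the
two files agree in that entry.

A fixed nonzero vector lies in $W$ with probability at most $q^{-t}$. So the two
samples are equal modulo $W$ with probability at most $q^{-t}+\gamma^m$. By the
Cauchy--Schwarz inequality, the conditional law of the row modulo $W$ has
expected $L^1$ distance at most $\sqrt{q^t\gamma^m}$ from uniform. Summed over
the $t$ rows, this tends to zero. The event $\mathcal E$ holds exactly when these
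rows form a basis of $\Fq^m/W$. Hence $\Pr[\mathcal E\mid\B,\A']$ is within
$o(1)$, in $L^1$, of the probability that a uniform $t\times t$ matrix is
invertible. Thus $\delta\to0$. \qed

\end{document}
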